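\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rspo}{R_{\mathrm{SPO}}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\vavg}{v_{\mathrm{avg}}}
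\newcommand{\kmd}{\kappa_{\mathrm{MD}}}
\newcommand{\krisk}{\kappa_{\mathrm{risk}}}

\title{A Short Regret Analysis for Online Contextual Decision-Making\\ with Predict-then-Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the regret bounds of Liu and Grigas for online contextual decision-making with a concave utility and a general convex resource constraint. Their algorithm couples a Smart Predict-then-Optimize (SPO) learner with dual mirror descent. Its regret is $\calO(T^{-1/2})+\calO(T^{-\alpha})$, where $\alpha$ is the exponent in the learner's risk bound. We give a short, self-contained proof in which the hard and soft constraint theorems follow from one inequality. The main observation is deterministic: if a run stops when it leaves the feasible region, its regret over the whole horizon is at most its penalized regret over the rounds it played. This follows from the definition of convexity, and it removes the need for a separate dual analysis of hard constraints. The bounds hold for every horizon and every choice of step-sizes, with explicit constants.
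\end{abstract}

\section{Introduction}\label{sec:intro}

In revenue management and online advertising, decisions are made one at a time and draw on a common stock of resources. The reward and consumption of a decision are often unknown when it is made, and must be predicted from a context vector. The decision-maker therefore has to learn both a prediction model and a set of prices for the resources.

\citet{LG22} address this problem by training the model on a surrogate of the SPO loss of \citet{EG22} and updating the prices by online mirror descent. They allow a general hypothesis class, a concave utility of consumption, and any closed convex feasible region. Their Theorem~1 bounds the regret under hard constraints, where the process stops at the first violation. Their Theorem~2 bounds the regret and the infeasibility under soft constraints. The proofs use five lemmas: a cited mirror descent bound, a bound on the prediction error, a separation lemma for the conjugate of the distance function, and one pair of dual inequalities for each type of constraint.

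In this work, we prove both theorems, for the same algorithm, from two short lemmas. The first is a subgradient inequality for mirror descent. The second uses it to bound the penalized regret at an arbitrary stopping time. Neither lemma refers to the exhaustion of resources. Hard constraints enter only afterwards, through a fact that does not involve the algorithm: a run that leaves the feasible region early has a per-round consumption far from that region. The penalty for this distance pays for all the rounds that were not played. Our contribution is this reduction and the resulting proof. The rates are those of Liu and Grigas. A few conventions of their statements have to be read from their proofs, and we make these explicit in Section~\ref{sec:regret} and Appendix~\ref{app:conventions}.

The remaining ingredients are known. Linearizing a convex function of average consumption by online learning is the method of \citet{AD15}, and it is related to the treatment of approachability by \citet{ABH11}. Our Lemma~\ref{lem:dual} is a form of that argument, written with the target consumption vectors of \citet{BLM21} and the telescoping estimate of \citet{BT03}. The penalty threshold $\OPT/B$ and the comparison of adaptive with static policies appear in \citet{AD16}. The closest short analysis that we know is that of \citet{BLM23}, who also use optional stopping. It treats coordinatewise budgets, with no utility function and no prediction model, and handles early termination by choosing a dual comparator that points at an exhausted resource (see also \citealp{CSCM26}). The separation lemma of Liu and Grigas extends this choice to convex sets, and our reduction makes it unnecessary. One can also pass from soft to hard constraints by shrinking the budget, as in \citet{BDL20}, but that changes the algorithm.

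\paragraph{Notation.}
We fix a norm $\|\cdot\|$ on $\bbR^m$, with dual norm $\|\cdot\|_*$, and write $d_\calV(v):=\inf_{z\in\calV}\|v-z\|$. For a convex $f:\bbR^m\to\bbR$, we write $\operatorname{dom}f^*$ for the convex set of those $y$ for which $f^*(y):=\sup_a\{y^\top a-f(a)\}$ is finite. The Bregman distance of $h$ is $B_h(y,y'):=h(y)-h(y')-\nabla h(y')^\top(y-y')$.

\section{The online problem and preliminaries}\label{sec:problem}

The known data are a horizon $T$, a compact convex decision set $\calS\subseteq\bbR^d$, a closed convex set $\calV\subseteq\bbR^m$, and a concave Lipschitz utility $u:\bbR^m\to\bbR$ with $u(0)=0$. The arrivals $(x_t,\mu_t)$ are i.i.d.\ from an unknown distribution $\bbP$. Here $x_t\in\bbR^p$ is a context, and $\mu_t=(r_t,V_t)\in\bbR^d\times\bbR^{d\times m}$ is integrable. In round $t$ the decision-maker sees $x_t$, chooses $w_t\in\calS$, and then sees $\mu_t$. The decision earns $r_t^\top w_t$ and consumes $v_t:=V_t^\top w_t$. Let $\calF_t$ be the $\sigma$-field generated by the first $t$ arrivals.

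\paragraph{Penalized objective.}
Fix a penalty parameter $\zeta>0$. For $1\le n\le T$, define
\[
\bar r_n:=\frac1n\sum_{t=1}^n r_t^\top w_t,\qquad
\bar v_n:=\frac1n\sum_{t=1}^n v_t,\qquad
J_n:=\bar r_n+u(\bar v_n)-\zeta\, d_\calV(\bar v_n).
\]
With $\ravg:=\bar r_T$ and $\vavg:=\bar v_T$, the aim is to make $\ravg+u(\vavg)$ large while keeping $\vavg$ in $\calV$.

\paragraph{Benchmark.}
Regret is measured against policies that meet the constraint in expectation.

\begin{definition}
A static policy is a measurable map $\pi:\bbR^p\to\calS$. Its reward, consumption and value are
\[
\rew(\pi):=\bbE[r^\top\pi(x)],\qquad \con(\pi):=\bbE[V^\top\pi(x)],\qquad \val(\pi):=\rew(\pi)+u(\con(\pi)).
\]
It is feasible if $\con(\pi)\in\calV$. We let $\OPT$ be the supremum of $\val(\pi)$ over feasible policies.
\end{definition}

We take the problem to be feasible, so that $\OPT$ is finite.

\section{The predict-then-optimize and mirror descent algorithm}\label{sec:algorithm}

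This section recalls Algorithm~2 of \citet{LG22}. As is implicit there, all maximizers and minimizers used by the algorithm are assumed to exist and to be selected measurably.

\subsection{Prediction models and the SPO risk}

The dual variables $\omega=(\lambda,\theta)$ range over $\Lambda\times\Theta$, where $\Lambda:=\operatorname{dom}(-u)^*$ and $\Theta:=\operatorname{dom}d_\calV^*$. They define a price vector $q(\omega):=\lambda+\zeta\theta$. For $\mu=(r,V)$, let $w^*(\mu;\omega)$ maximize $(r-Vq(\omega))^\top w$ over $w\in\calS$. A prediction model $g$ maps a context to an estimate of $\mu$, and its SPO risk is
\[
\rspo(g;\omega):=\bbE\Big[(r-Vq(\omega))^\top\big(w^*(\mu;\omega)-w^*(g(x);\omega)\big)\Big].
\]
Let $g^*(x):=\bbE[\mu\mid x]$. Given a hypothesis class $\mathcal H$ and a surrogate loss $\ell$, let $\hat g^n_\omega$ minimize $\sum_{s=1}^n\ell(g(x_s),\mu_s;\omega)$ over $g\in\mathcal H$.

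\begin{assumption}\label{ass:risk}
There are $\krisk,\alpha>0$ such that, for all $n\ge1$,
\[
\bbE\Big[\sup_{\omega\in\Lambda\times\Theta}\big\{\rspo(\hat g^n_\omega;\omega)-\rspo(g^*;\omega)\big\}\Big]\le\krisk\, n^{-\alpha}.
\]
\end{assumption}

\subsection{Dual updates}

Let $h_\Lambda$ and $h_\Theta$ be differentiable and $1$-strongly convex with respect to $\|\cdot\|_*$ on $\Lambda$ and $\Theta$, with Bregman distances at most $D_\Lambda$ and $D_\Theta$.

\begin{algorithm}[H]
Fix $\omega_1=(\lambda_1,\theta_1)\in\Lambda\times\Theta$, a model $g_1$, and step-sizes $\eta_\lambda,\eta_\theta>0$\;
\For{$t=1,\dots,T$}{
See $x_t$, play $w_t\gets w^*(g_t(x_t);\omega_t)$, and see $\mu_t$\;
Choose targets $a_t\in\arg\max_{a}\{\lambda_t^\top a+u(a)\}$ and $b_t\in\arg\max_{b}\{\theta_t^\top b-d_\calV(b)\}$\;
$\lambda_{t+1}\gets\arg\min_{\lambda\in\Lambda}\{\eta_\lambda(a_t-v_t)^\top\lambda+B_{h_\Lambda}(\lambda,\lambda_t)\}$\;
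$\theta_{t+1}\gets\arg\min_{\theta\in\Theta}\{\eta_\theta(b_t-v_t)^\top\theta+B_{h_\Theta}(\theta,\theta_t)\}$\;
$g_{t+1}\gets\hat g^{\,t}_{\omega_{t+1}}$\;
}
\caption{The algorithm of Liu and Grigas}\label{alg:main}
\end{algorithm}

The original algorithm uses arbitrary subgradients of $(-u)^*(\lambda)-v_t^\top\lambda$ at $\lambda_t$ and of $d_\calV^*(\theta)-v_t^\top\theta$ at $\theta_t$. These are exactly the vectors $a_t-v_t$ and $b_t-v_t$ above. As in Lemma~1 of \citet{LG22}, let $G_\Lambda$ and $G_\Theta$ bound their norms. We take all four bounds $D_\Lambda,D_\Theta,G_\Lambda,G_\Theta$ to be positive.

The analysis involves the error terms
\[
\calR_\lambda:=\frac{D_\Lambda}{\eta_\lambda}+\frac{\eta_\lambda G_\Lambda^2T}{2},\qquad
\calR_\theta:=\frac{D_\Theta}{\eta_\theta}+\frac{\eta_\theta G_\Theta^2T}{2},\qquad
\Delta_t:=\rspo(g_t;\omega_t)-\rspo(g^*;\omega_t),
\]
which we collect in
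\[
\varepsilon_T:=\frac1T\Big(\calR_\lambda+\zeta\calR_\theta+\sum_{t=1}^T\bbE[\Delta_t]\Big).
\]
The \emph{standard step-sizes} are $\eta_\lambda=\sqrt{D_\Lambda}/(G_\Lambda\sqrt T)$ and $\eta_\theta=\sqrt{D_\Theta}/(G_\Theta\sqrt T)$.\footnote{Lemma~1 of \citet{LG22} prints these without the square root in the numerator. The bound quoted in that lemma, and their Appendix~B, correspond to the choice here. Our bounds in terms of $\varepsilon_T$ cover both choices.}

\section{Regret bounds and analysis}\label{sec:regret}

We bound the regret by $\varepsilon_T$ under both types of constraint. To express $\varepsilon_T$ in the constants of Liu and Grigas, we use their boundedness assumption.

\begin{assumption}\label{ass:bounded}
For some $D_v\ge1$, almost surely $\|V^\top w\|\le D_v$ for all $w\in\calS$. We write $\kmd:=D_v(\zeta\sqrt{D_\Theta}+\sqrt{D_\Lambda})$.
\end{assumption}

Let $C:=\max\{G_\Lambda,G_\Theta\}/D_v$. The original proof absorbs this ratio in the $\calO$ notation, and so do we. Assumption~\ref{ass:risk} is uniform in $\omega$, so it gives $\bbE[\Delta_t]\le\krisk(t-1)^{-\alpha}$ for $t\ge2$. The standard step-sizes therefore give, for every $T$,
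\begin{equation}\label{eq:explicit}
\varepsilon_T\le\frac{3C\kmd}{2\sqrt T}+\frac{\krisk}{T}\sum_{n=1}^{T-1}n^{-\alpha}+\frac{\Delta_1}{T}.
\end{equation}
The sum is at most $2T^{1-\alpha}$ if $\alpha\le1/2$, and it is $o(\sqrt T)$ otherwise. Hence, for any $\alpha>0$ and all large $T$,
\begin{equation}\label{eq:rate}
\varepsilon_T\le 2C\kmd\,T^{-1/2}+2\krisk\,T^{-\alpha}.
\end{equation}

\paragraph{Hard constraints.}
Here $0\in\calV$, and $B_\calV$ denotes the distance from $0$ to the boundary of $\calV$. Every point outside $\calV$ thus has norm at least $B_\calV$. The algorithm stops after the first round $\tau$ at which $\frac1T\sum_{t\le\tau}v_t\notin\calV$, with $\tau:=T$ if there is no such round. Its outcome is
\[
\ravg^\tau:=\frac1T\sum_{t=1}^\tau r_t^\top w_t,\qquad \vavg^\tau:=\frac1T\sum_{t=1}^\tau v_t .
\]
This is the definition under which Liu and Grigas prove their theorem (their Appendix~A.2), and it charges the algorithm for the rounds it forfeits. Their main text prints $1/\tau$ in place of $1/T$. We treat that version in Appendix~\ref{app:conventions}.

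\begin{theorem}\label{thm:hard}
If $0\in\calV$ and $\zeta B_\calV\ge\OPT$, then for every horizon and all step-sizes Algorithm~\ref{alg:main} satisfies
\[
\OPT-\bbE[\ravg^\tau+u(\vavg^\tau)]\le\varepsilon_T .
\]
Under Assumptions~\ref{ass:risk} and~\ref{ass:bounded}, with the standard step-sizes, the right-hand side is at most $\kmd\cdot\calO(T^{-1/2})+\krisk\cdot\calO(T^{-\alpha})$.
\end{theorem}

\paragraph{Soft constraints.}
Now all $T$ rounds are played, and $\calV$ need not contain $0$. The bound on infeasibility uses a limit on what can be gained by relaxing the constraint.

\begin{assumption}\label{ass:relax}
There is $\zeta_{\OPT}\ge0$ such that $\val(\pi)\le\OPT+\zeta_{\OPT}\,\epsilon$ for every $\epsilon>0$ and every static policy $\pi$ with $d_\calV(\con(\pi))\le\epsilon$.
\end{assumption}

\begin{theorem}\label{thm:soft}
For every horizon and all step-sizes, Algorithm~\ref{alg:main} satisfies
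\[
\OPT-\bbE[\ravg+u(\vavg)]\le\varepsilon_T,
\]
and under Assumption~\ref{ass:relax} it also satisfies $(\zeta-\zeta_{\OPT})\,\bbE[d_\calV(\vavg)]\le\varepsilon_T$.

In particular, under Assumptions~\ref{ass:risk} and~\ref{ass:bounded}, with the standard step-sizes, the regret is at most $\kmd\cdot\calO(T^{-1/2})+\krisk\cdot\calO(T^{-\alpha})$. If moreover Assumption~\ref{ass:relax} holds and $\zeta\ge2\big(\zeta_{\OPT}+\frac{\sqrt{D_\Lambda}}{\sqrt{D_\Theta}}+\frac{\krisk}{D_v\sqrt{D_\Theta}}\big)$, then
\[
\bbE[d_\calV(\vavg)]\le D_v\sqrt{D_\Theta}\cdot\calO(T^{-1/2})+\calO(T^{-\alpha}).
\]
\end{theorem}

The constant in the last term is of order $\krisk/\zeta\le D_v\sqrt{D_\Theta}/2$, as it is in the original proof.

Appendix~\ref{app:proofs} derives both theorems from the inequality
\[
\bbE\big[\sigma(\OPT-J_\sigma)\big]\le T\varepsilon_T,
\]
which holds at every stopping time $\sigma\le T$. The soft case takes $\sigma=T$, and the hard case takes $\sigma=\tau$. To see why the latter suffices, consider one resource with budget $B$ per round. If it runs out after a fraction $\rho$ of the horizon, then it was spent at a rate above $B/\rho$. The penalty in $J_\tau$, weighted by $\rho$, is then at least $\rho\zeta(B/\rho-B)\ge(1-\rho)\OPT$. This is the benchmark's value over the forfeited rounds. The same estimate holds for every convex $\calV$.

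In terms of the original proof, this estimate replaces the separation lemma and the dual analysis of the hard case (Lemmas~3 and~4 of \citealp{LG22}). The four dual inequalities in their Lemmas~4 and~5 become the single inequality of our Lemma~\ref{lem:dual}, whose proof includes the mirror descent bound. No conjugate function is evaluated or estimated.

\section{Conclusions and further directions}

When $\zeta B_\calV\ge\OPT$, the hard constraint guarantee is a consequence of the penalized guarantee at a stopping time. The reduction holds on each sample path and for any sequence of decisions, so it applies to any algorithm whose penalized regret can be controlled at $\tau$. It would be interesting to use it with bandit feedback, or with a penalty parameter that is estimated during the run.

\appendix

\section{Proofs in Section~\ref{sec:regret}}\label{app:proofs}

For the analysis we let the algorithm run for all $T$ rounds. This does not affect the rounds up to $\tau$.

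\subsection{Useful lemmas}

The first lemma says that the dual iterates can stand in for a subgradient at the average consumption. It holds on every sample path.

\begin{lemma}\label{lem:dual}
Let $(f,y_t,\calR)$ be either $(-u,\lambda_t,\calR_\lambda)$ or $(d_\calV,\theta_t,\calR_\theta)$. For all $1\le n\le T$ and $c\in\bbR^m$,
\[
n\big(f(\bar v_n)-f(c)\big)\le\sum_{t=1}^n y_t^\top(v_t-c)+\calR .
\]
\end{lemma}

\begin{proof}
Drop the subscripts from $h,\eta,D,G$. Write $a_t$ for the target in either case, and put $s_t:=a_t-v_t$. Let $y$ be a subgradient of the finite convex function $f$ at $\bar v_n$. Then $\bar v_n$ maximizes $y^\top a-f(a)$ over $a$, so $y\in\operatorname{dom}f^*$. By the choice of $y$ and of $a_t$,
\[
f(\bar v_n)-f(a_t)\le y^\top(\bar v_n-a_t),\qquad f(a_t)-f(c)\le y_t^\top(a_t-c).
\]
Add these inequalities, sum over $t\le n$, and use $n\bar v_n=\sum_{t\le n}v_t$:
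\[
n\big(f(\bar v_n)-f(c)\big)\le\sum_{t=1}^n y_t^\top(v_t-c)+\sum_{t=1}^n s_t^\top(y_t-y).
\]
It remains to bound the last sum by $\calR$. We have
\begin{align*}
\eta\, s_t^\top(y_{t+1}-y)&\le\big(\nabla h(y_{t+1})-\nabla h(y_t)\big)^\top(y-y_{t+1})
=B_h(y,y_t)-B_h(y,y_{t+1})-B_h(y_{t+1},y_t),\\
\eta\, s_t^\top(y_t-y_{t+1})&\le\tfrac12\eta^2G^2+\tfrac12\|y_t-y_{t+1}\|_*^2\le\tfrac12\eta^2G^2+B_h(y_{t+1},y_t).
\end{align*}
The first line is the optimality condition for $y_{t+1}$. The second uses $\|s_t\|\le G$ and strong convexity. Adding the two lines and telescoping gives $\sum_{t\le n}s_t^\top(y_t-y)\le D/\eta+\eta G^2T/2=\calR$.
\end{proof}

The second lemma adds the rewards and takes expectations.

\begin{lemma}\label{lem:stopped}
For every $(\calF_t)$-stopping time $\sigma$ with values in $\{1,\dots,T\}$,
\[
\bbE\big[\sigma(\OPT-J_\sigma)\big]\le T\varepsilon_T .
\]
\end{lemma}

\begin{proof}
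Let $q_t:=q(\omega_t)$ and $\calL_t(\pi):=\rew(\pi)-q_t^\top\con(\pi)$. Fix a feasible policy $\pi$, and apply Lemma~\ref{lem:dual} with $c=\con(\pi)$, so that $d_\calV(c)=0$. Add the inequality for $-u$ to $\zeta$ times the inequality for $d_\calV$, and then add $n(\rew(\pi)-\bar r_n)$ to both sides. For all $n\le T$, this gives
\begin{equation}\label{eq:pathwise}
n\big(\val(\pi)-J_n\big)\le\calR_\lambda+\zeta\calR_\theta+\sum_{t=1}^nX_t,
\qquad X_t:=\calL_t(\pi)-(r_t-V_tq_t)^\top w_t .
\end{equation}

The algorithm plays the policy $\pi_t:=w^*(g_t(\cdot);\omega_t)$, which is determined by $\calF_{t-1}$. Conditioning on the context shows that $\pi_t^*:=w^*(g^*(\cdot);\omega_t)$ maximizes $\calL_t$ over all static policies. The terms containing $w^*(\mu;\omega_t)$ cancel in the definition of $\Delta_t$, leaving $\Delta_t=\calL_t(\pi_t^*)-\calL_t(\pi_t)\ge0$. Since the $t$-th arrival is independent of $\calF_{t-1}$,
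\[
\bbE[X_t\mid\calF_{t-1}]=\calL_t(\pi)-\calL_t(\pi_t)\le\Delta_t .
\]
As $\{\sigma\ge t\}\in\calF_{t-1}$, it follows that $\bbE[\mathbf 1_{\{\sigma\ge t\}}X_t]\le\bbE[\Delta_t]$. Now set $n=\sigma$ in \eqref{eq:pathwise}, take expectations, and take the supremum over feasible $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Put $\rho:=\tau/T$, so that $\ravg^\tau=\rho\bar r_\tau$ and $\vavg^\tau=\rho\bar v_\tau$. By Lemma~\ref{lem:stopped} with $\sigma=\tau$, and by \eqref{eq:rate}, it suffices to show that on every sample path
\begin{equation}\label{eq:reduction}
\OPT-\ravg^\tau-u(\vavg^\tau)\le\rho\,(\OPT-J_\tau).
\end{equation}
If $\rho=1$, this says that $d_\calV(\bar v_T)\ge0$. Otherwise $\rho\bar v_\tau\notin\calV$. For any $z\in\calV$, write
\[
\rho\bar v_\tau=\rho z+(1-\rho)z',\qquad z':=\frac{\rho}{1-\rho}(\bar v_\tau-z).
\]
Since $\calV$ is convex, $z'\notin\calV$, and so $\|z'\|\ge B_\calV$. The infimum over $z$ gives $\rho\, d_\calV(\bar v_\tau)\ge(1-\rho)B_\calV$. Concavity and $u(0)=0$ give $u(\rho\bar v_\tau)\ge\rho\,u(\bar v_\tau)$. Therefore
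\[
\ravg^\tau+u(\vavg^\tau)\ \ge\ \rho J_\tau+\zeta\rho\, d_\calV(\bar v_\tau)\ \ge\ \rho J_\tau+(1-\rho)\OPT,
\]
which is \eqref{eq:reduction}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

\begin{proof}
Let $\delta:=\bbE[d_\calV(\vavg)]\ge0$. Lemma~\ref{lem:stopped} with $\sigma=T$ reads
\begin{equation}\label{eq:soft}
\OPT-\bbE[\ravg+u(\vavg)]+\zeta\delta\le\varepsilon_T .
\end{equation}
Together with \eqref{eq:rate}, this proves the regret bounds.

For the bounds on $\delta$ we may suppose $\delta>0$. Define $\bar\pi(x):=\frac1T\sum_{t=1}^T\bbE[\pi_t(x)]$, where the expectation is over the history with $x$ fixed. This is a static policy because $\calS$ is compact and convex. Each $\pi_t$ is independent of the $t$-th arrival, so $\rew(\bar\pi)=\bbE[\ravg]$ and $\con(\bar\pi)=\bbE[\vavg]$. Jensen's inequality gives $d_\calV(\con(\bar\pi))\le\delta$. Applying it also to $u$, and using Assumption~\ref{ass:relax}, we get
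\[
\bbE[\ravg+u(\vavg)]\le\val(\bar\pi)\le\OPT+\zeta_{\OPT}\,\delta .
\]
With \eqref{eq:soft}, this yields $(\zeta-\zeta_{\OPT})\delta\le\varepsilon_T$.

Finally, the stated lower bound on $\zeta$ implies $\zeta-\zeta_{\OPT}\ge\zeta/2$, $\ 2\kmd/\zeta\le3D_v\sqrt{D_\Theta}$, and $2\krisk/\zeta\le D_v\sqrt{D_\Theta}$. By \eqref{eq:rate}, for all large $T$,
\[
\delta\le\frac{2\varepsilon_T}{\zeta}\le D_v\sqrt{D_\Theta}\,\big(6C\,T^{-1/2}+2\,T^{-\alpha}\big).\qedhere
\]
\end{proof}

\section{Conventions in the original statements}\label{app:conventions}

The proofs above do not use this appendix. We show here that the quantities $C$ and $\Delta_1$ in \eqref{eq:explicit}, which the original statements suppress, cannot be removed by any proof. We also treat the normalization by $1/\tau$. In all the examples, $m=1$ and $u=0$.

\paragraph{Subgradient bounds.}
If the targets have norm at most $D_v$, one can take $C=2$. This can always be arranged by restricting the two maximizations that define them to the ball of radius $D_v$. The proof of Lemma~\ref{lem:dual} is then unchanged for $\|c\|\le D_v$, which covers $c=\con(\pi)$. Both theorems therefore hold for this variant with $C=2$.

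Without the restriction, some dependence on $C$ is necessary. Let $\calS$ be the segment joining $(1,0)$ and $(0,1)$. Take $r=(1,\frac34)^\top$, $V=(1,\frac12)^\top$, $\calV=[-T,\frac12]$, $\zeta=\frac32$, and exact predictions. Then $\OPT=\frac34=\zeta B_\calV$ and $D_v=1$. With $h_\Theta(\theta)=\theta^2/2$, $D_\Theta=2$ and $\theta_1=-\frac12$, the first round forces $G_\Theta\ge T+1$.

Under the standard step-size, a step from $\theta_t\le0$ ends at or below $\sqrt{2/T}$, and a step from $\theta_t>0$ adds at most $\eta_\theta/2$. For $T\ge41$ we thus have $\theta_t\le\frac32\sqrt{2/T}<\frac13$ throughout, so the algorithm always plays $(1,0)$. It stops at $\tau=\lfloor T/2\rfloor+1$ with regret at least $\frac14-\frac1T$, although $\kmd$ and $\krisk$ do not grow with $T$.

\paragraph{The first round.}
Assumption~\ref{ass:risk} places no condition on $g_1$. Take $\calS=[0,1]$, $\calV=[-1,1]$, $(r,V)=(-M,0)$ with $M>0$, $g_1\equiv(1,0)$, $\mathcal H=\{g_1,g^*\}$, and the squared loss. One sample identifies $g^*$, so every $\krisk>0$ is admissible. The regret is $M/T=\Delta_1/T$, and $M$ is arbitrary.

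\paragraph{Normalization by $1/\tau$.}
With this normalization the regret is $\OPT-\bbE[\bar r_\tau+u(\bar v_\tau)]$. No bound on it can be free of the scale of the rewards. Take $T\ge2$, $\calS=\{1\}$, $\calV=[-1,\frac14]$, $V$ uniform on $\{-1,1\}$, and $r=-MV$. Then $\OPT=0$, every $\Delta_t$ vanishes, and $\varepsilon_T$ does not depend on $M$. The sum $Z:=\sum_{t\le\tau}V_t$ has mean zero, so the regret equals
\[
M\,\bbE[Z/\tau]=M\,\bbE\big[Z(1/\tau-1/T)\big].
\]
This is a positive multiple of $M$, because $Z>0$ on the event $\{\tau<T\}$, which has positive probability.

When the rewards have finite variance, our argument gives the same rates in $T$ for this version too.

\begin{proposition}
Suppose that $0\in\calV$, $B_\calV>0$, Assumption~\ref{ass:bounded} holds, and
\[
\nu^2:=\bbE\Big[\sup_{w\in\calS,\ \omega\in\Lambda\times\Theta}\big((r-Vq(\omega))^\top w\big)^2\Big]<\infty .
\]
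Then $\OPT-\bbE[\bar r_\tau+u(\bar v_\tau)]\le\max\{1,D_v/B_\calV\}\cdot(\varepsilon_T+\nu\,T^{-1/2})$.
\end{proposition}

\begin{proof}
Fix a feasible $\pi$. The martingale $N_n:=\sum_{t\le n}(X_t-\bbE[X_t\mid\calF_{t-1}])$ has increments of variance at most $\nu^2$, so $\bbE|N_\tau|\le\nu\sqrt T$. By \eqref{eq:pathwise},
\[
\tau\big(\val(\pi)-\bar r_\tau-u(\bar v_\tau)\big)\le\calR_\lambda+\zeta\calR_\theta+\sum_{t=1}^T\Delta_t+|N_\tau|,
\]
and the right-hand side is nonnegative. If $\tau<T$, then $B_\calV\le\|\vavg^\tau\|\le\tau D_v/T$. Hence $1/\tau\le\max\{1,D_v/B_\calV\}/T$ in all cases. Divide by $\tau$, take expectations, and take the supremum over feasible $\pi$.
\end{proof}

\end{document}
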